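\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\indi}[1]{\mathbf{1}_{#1}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\cP}{\mathcal{P}}

\title{An Elementary Proof of Steg's Theorem\\ on Preemptive Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two firms each time an irreversible investment. Their revenues are integrable random streams, investment does not benefit the rival, and one firm gains at least as much from investing as the other. Under the usual payoff convention for mutual preemption, Steg showed that any time-consistent family of solutions to certain constrained stopping problems yields a subgame perfect equilibrium, and that symmetric firms have a symmetric equilibrium. We prove this theorem in full without Snell envelopes, general aggregation theorems or the Doob--Meyer decomposition. The main step is one inequality between follower reaction times, obtained by exchanging two stopping times on an event.
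\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that would profit from postponing an irreversible investment may still invest early, for fear that a rival will take the lead. \citet{FT85} show in a deterministic model how this race can push the leader's payoff down to the follower's. The real options literature has carried the idea over to uncertain markets, usually for a particular state process, as in \citet{Gr96} and \citet{PK06}.

\citet{St16,St18} dispenses with the state process and works with arbitrary integrable revenue streams.\footnote{Result numbers and comparisons of proofs refer to \citet{St16}. The proofs in the journal version have not been compared.} Suppose that investment does not benefit the rival, that firm 2 gains no more from investing than firm 1, and that mutual preemption is resolved in the manner of Fudenberg and Tirole. Let firm 2 wait until it either has a first-mover advantage or would invest even as a follower, and let firm 1 solve a stopping problem with that deadline. Steg's main result, his Theorem 3.4, says that these plans form a subgame perfect equilibrium whenever firm 1's problems have a time-consistent family of solutions. If the firms are symmetric, both can use firm 2's plans.

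The technical weight of his proof lies in the follower's reaction. A latest optimal reaction must exist, and it must depend on the date of the first investment in a monotone, consistent and right-continuous way. The payoffs must also be represented by right-continuous processes. Steg's Lemma A.4 obtains these properties from the general theory of optimal stopping. It turns the follower's values into a process, the Snell envelope, by the aggregation theorem of \citet{EK81}. It then uses the Doob--Meyer decomposition of that envelope, the continuity of its monotone part, and the characterization of the latest optimal time as the first time at which this part grows. A separate argument compares the two firms' reactions.

We proceed in the opposite direction, from reaction times to values. The follower maximizes a real-valued function on the lattice of stopping times, and a few lines show that it has a latest maximizer. Exchanging two maximizers on an event gives one inequality, Lemma~\ref{lem:exchange}, which contains monotonicity, consistency and the comparison between the firms. Right-continuous payoffs then come from textbook martingale facts. Finally, each best reply is verified by a pathwise bound, so the dominance result in Steg's Lemma 3.3 and its limiting argument are not needed. Appendix~\ref{app:tech} states the three standard facts that we use without proof.

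The economic ideas remain Steg's. In particular, the comparison of first-mover advantages and the growth in expectation of the follower payoff up to the reaction time are his, as is the device of splitting payoffs into submartingales. Our exchange argument is of the kind introduced by \citet{To78}. Lattice methods for games are developed by \citet{MR90} and are applied to stopping times by \citet{CDL17}. The existence step adapts a familiar proof of the Hahn decomposition theorem. There are other ways around parts of the general theory: \citet{KQ12} avoid aggregation by working with Snell envelope families, and \citet{PP18} avoid Snell envelopes by functional analysis. Both treat more general rewards than are needed here.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:eql} derives the theorem and Steg's accompanying existence result, and Section~\ref{sec:conc} contains closing remarks. Two technical lemmas are in Appendix~\ref{app:tech} and the remaining proofs in Appendix~\ref{app:proof}. The logical order of the lemmas is \ref{lem:exist}, \ref{lem:exchange}, \ref{lem:reg}, \ref{lem:adv}, \ref{lem:tie}.

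\section{The model}\label{sec:model}

Fix a probability space $(\Omega,\F,P)$ with a right-continuous, complete filtration $(\F_t)_{t\geq0}$. A \emph{stream} is a product-measurable process $\pi$ such that $E\int_0^\infty|\pi_s|\,ds<\infty$ and $(\int_0^t\pi_s\,ds)$ is adapted. Relations between streams hold $P\otimes dt$-a.e., and those between random variables hold a.s.

Firm $i\in\{1,2\}$, whose rival is always called $j$, has four streams of discounted net revenue. It earns $\pi^{0i}$ before any investment, $\pi^{Li}$ while it alone has invested, $\pi^{Fi}$ while the rival alone has invested, and $\pi^{Bi}$ after both have. We assume
\begin{gather}
\pi^{L1}\geq\pi^{B1},\qquad \pi^{02}\geq\pi^{F2},\label{harm}\\
\pi^{B2}-\pi^{F2}\leq\pi^{B1}-\pi^{F1},\qquad
\pi^{L2}-\pi^{F2}\leq\pi^{L1}-\pi^{F1}.\label{order}
\end{gather}
Steg also assumes $\pi^{L2}\geq\pi^{B2}$ and $\pi^{01}\geq\pi^{F1}$, which will not be used. Write
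\[
g^i:=\pi^{Fi}-\pi^{Bi},\qquad h^i:=\pi^{Li}-\pi^{Bi}
\]
for what a follower and a leader, respectively, gain while the second investment is delayed. Then \eqref{order} reads $g^1\leq g^2$ and $h^2-g^2\leq h^1-g^1$.

\subsection{The timing game}

Let $\T$ be the set of stopping times with values in $[0,\infty]$. Each $\vartheta\in\T$ starts a subgame in which nobody has invested so far. A \emph{plan} for it is a stopping time $\tau\geq\vartheta$, at which the firm invests unless the rival has moved earlier. A \emph{strategy} assigns a plan $\tau(\vartheta)$ to each $\vartheta\in\T$ and must be \emph{time consistent}: if $\vartheta\leq\vartheta'$, then $\tau(\vartheta')=\tau(\vartheta)$ on $\{\vartheta'\leq\tau(\vartheta)\}$.

If the rival invests first at $\tau\in\T$, firm $i$ faces the problem
\[
\esssup_{\tau'\geq\tau}E\biggl[\int_\tau^{\tau'}\pi^{Fi}_s\,ds+\int_{\tau'}^\infty\pi^{Bi}_s\,ds\biggm|\F_\tau\biggr]
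\]
and reacts at its latest solution $\tau_F^i(\tau)$. Up to a term that does not involve $\tau'$, the objective is $E[\int_0^{\tau'}g^i_s\,ds\mid\F_\tau]$. By Lemma~\ref{lem:exist}, $\tau_F^i(\tau)$ therefore exists and is the latest maximizer of
\[
J^i(\tau'):=E\int_0^{\tau'}g^i_s\,ds
\]
among stopping times $\tau'\geq\tau$.

\subsection{Payoffs and equilibrium}

A firm's payoff is its total revenue, in conditional expectation at the date $\tau$ of the first investment. As follower, firm $i$ earns $\pi^{0i}$ until $\tau$, then $\pi^{Fi}$ until $\tau_F^i(\tau)$, and then $\pi^{Bi}$. As leader, it earns $\pi^{Li}$ in the middle phase, which ends at $\tau_F^j(\tau)$. Under simultaneous investment there is no middle phase. Since past revenues are $\F_\tau$-measurable, the three payoffs are
\begin{align}
F^i(\tau)&=\int_0^\tau(\pi^{0i}_s-\pi^{Fi}_s)\,ds
+E\biggl[\int_0^\infty\pi^{Bi}_s\,ds+\int_0^{\tau_F^i(\tau)}g^i_s\,ds\biggm|\F_\tau\biggr],\label{F}\\
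L^i(\tau)&=\int_0^\tau(\pi^{0i}_s-\pi^{Li}_s)\,ds
+E\biggl[\int_0^\infty\pi^{Bi}_s\,ds+\int_0^{\tau_F^j(\tau)}h^i_s\,ds\biggm|\F_\tau\biggr],\label{L}\\
M^i(\tau)&=\int_0^\tau(\pi^{0i}_s-\pi^{Bi}_s)\,ds
+E\biggl[\int_0^\infty\pi^{Bi}_s\,ds\biggm|\F_\tau\biggr].\label{M}
\end{align}
They are integrable and agree on $\{\tau=\infty\}$. Also $M^i(\tau)\leq F^i(\tau)$, since a follower may react at once. By Lemma~\ref{lem:reg}, they are the values at $\tau$ of adapted right-continuous processes $F^i$, $L^i$ and $M^i$.

Let $D^i:=L^i-F^i$ be firm $i$'s first-mover advantage. The \emph{preemption region} $\cP$ is the set where both advantages are positive. Its hitting times are\footnote{Here $\inf\emptyset=\infty$. By right-continuity, $\{\tau_\cP(\vartheta)<t\}$ is the union of the events $\{\vartheta\leq q,\,D^1_q>0,\,D^2_q>0\}$ over rational $q\in[0,t)$, so $\tau_\cP(\vartheta)\in\T$.}
\[
\tau_\cP(\vartheta):=\inf\{t\geq\vartheta\mid D^1_t>0\text{ and }D^2_t>0\}.
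\]
It is part of Steg's model that plans which coincide at such a time represent mutual preemption. Both firms then get their follower payoffs, except that a firm whose rival is indifferent between the two roles becomes leader.\footnote{\citet{FT85} and \citet{RS17} derive these payoffs from extended mixed strategies.} A tie at $t$ thus pays firm $i$
\begin{equation}\label{tie}
\tilde M^i_t:=\begin{cases}
M^i_t&\text{if }t<\tau_\cP(t),\\
L^i_t&\text{if }t=\tau_\cP(t)\text{ and }D^j_t=0,\\
F^i_t&\text{if }t=\tau_\cP(t)\text{ and }D^j_t\neq0.
\end{cases}
\end{equation}
Plans $\tau^1,\tau^2\geq\vartheta$ give firm $i$ the payoff $E[U^i(\tau^1,\tau^2)\mid\F_\vartheta]$, where
\[
U^i(\tau^1,\tau^2):=L^i_{\tau^i}\indi{\{\tau^i<\tau^j\}}
+\tilde M^i_{\tau^i}\indi{\{\tau^i=\tau^j\}}
+F^i_{\tau^j}\indi{\{\tau^i>\tau^j\}}.
\]
A plan is a \emph{best reply} if no other plan raises this payoff with positive probability. A \emph{subgame perfect equilibrium} is a pair of strategies whose plans are mutual best replies at every $\vartheta\in\T$.

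\section{Equilibrium verification}\label{sec:eql}

We first compare reaction times, then determine what ties pay up to firm 2's planned date, and finally bound the payoff from every deviation.

\subsection{Follower reactions}

\begin{lemma}\label{lem:exchange}
Let $i\leq k$ in $\{1,2\}$ and let $\vartheta,\vartheta'\in\T$ be arbitrary. Then
\[
\tau_F^i(\vartheta')\leq\tau_F^k(\vartheta)\quad\text{on }\{\vartheta'\leq\tau_F^k(\vartheta)\}.
\]
\end{lemma}

If firm $i$ found it worthwhile to wait beyond firm $k$'s reaction time, then firm $k$, which gains at least as much from waiting, could do the same without loss. But firm $k$ already reacts as late as is optimal.

The lemma has the following special cases:
\begin{align}
&\tau_F^1(\vartheta)\leq\tau_F^2(\vartheta),\label{compare}\\
&\tau_F^1(\rho)=\tau_F^2(\rho)=\rho\quad\text{for }\rho=\tau_F^2(\vartheta),\label{atonce}\\
&\tau_F^i(\vartheta)\leq\tau_F^i(\vartheta')\text{ on }\{\vartheta\leq\vartheta'\},
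\text{ with equality on }\{\vartheta\leq\vartheta'\leq\tau_F^i(\vartheta)\}.\label{consistent}
\end{align}
For the first two, take $k=2$ and $\vartheta'=\vartheta$ or $\vartheta'=\rho$. For the third, take $k=i$ and use the lemma with $\vartheta$ and $\vartheta'$ in both orders.

\subsection{Preemption}

The next lemma is Steg's Lemma 3.2. It holds because firm 2, as follower, could imitate firm 1's reaction.

\begin{lemma}\label{lem:adv}
Almost surely, $D^2_t\leq D^1_t$ for all $t$.
\end{lemma}

Hence $\tau_\cP(\vartheta)=\inf\{t\geq\vartheta\mid D^2_t>0\}$. Define firm 2's candidate plans and a reward process for firm 1 by
\[
\tau_*^2(\vartheta):=\tau_\cP(\vartheta)\wedge\tau_F^2(\vartheta),\qquad
Y:=L^1\indi{\{D^2\leq0\}}+F^1\indi{\{D^2>0\}}.
\]
These plans are time consistent. Indeed, on $\{\vartheta\leq\vartheta'\leq\tau_*^2(\vartheta)\}$ we have $\tau_\cP(\vartheta')=\tau_\cP(\vartheta)$ by definition and $\tau_F^2(\vartheta')=\tau_F^2(\vartheta)$ by \eqref{consistent}.

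\begin{lemma}\label{lem:tie}
Let $\vartheta\in\T$ and $\sigma=\tau_*^2(\vartheta)$.
\begin{enumerate}
\item On $[\vartheta,\sigma)$ we have $L^1=Y$, $L^2\leq F^2$ and $\tilde M^2\leq F^2$.
\item At $\sigma$ we have $\tilde M^1_\sigma=Y_\sigma\geq F^1_\sigma$ and $\tilde M^2_\sigma=F^2_\sigma$.
\end{enumerate}
\end{lemma}

So firm 2 gets no more than its current follower payoff by investing before $\sigma$, and neither firm loses from a tie at $\sigma$ compared with following.

\subsection{Subgame perfect equilibrium}

Fix $\vartheta\in\T$ and write $\sigma=\tau_*^2(\vartheta)$. Suppose that firm 2 plans $\sigma$ and firm 1 plans any $\tau\geq\vartheta$. Firm 1 receives $L^1_\tau$, $\tilde M^1_\sigma$ or $F^1_\sigma$ according to whether $\tau<\sigma$, $\tau=\sigma$ or $\tau>\sigma$. By Lemma~\ref{lem:tie},
\begin{equation}\label{bound1}
U^1(\tau,\sigma)\leq Y_{\tau\wedge\sigma},\qquad\text{with equality if }\tau\leq\sigma.
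\end{equation}
Therefore every solution of
\begin{equation}\label{problem}
\esssup_{\vartheta\leq\tau\leq\tau_*^2(\vartheta)}
E\Bigl[L^1_\tau\indi{\{L^2_\tau\leq F^2_\tau\}}+F^1_\tau\indi{\{L^2_\tau>F^2_\tau\}}\Bigm|\F_\vartheta\Bigr],
\end{equation}
whose objective is $E[Y_\tau\mid\F_\vartheta]$, is a best reply to $\sigma$.

Now suppose that firm 1 has any plan $\alpha\in[\vartheta,\sigma]$ and firm 2 any plan $\tau\geq\vartheta$. Firm 2 receives $L^2_\tau$, $\tilde M^2_\alpha$ or $F^2_\alpha$ according to whether $\tau<\alpha$, $\tau=\alpha$ or $\tau>\alpha$. By Lemma~\ref{lem:tie} again,
\begin{equation}\label{bound2}
U^2(\alpha,\tau)\leq F^2_{\alpha\wedge\tau},\qquad U^2(\alpha,\sigma)=F^2_\alpha.
\end{equation}
Both $\alpha\wedge\tau$ and $\alpha$ lie in $[\vartheta,\tau_F^2(\vartheta)]$, so by \eqref{consistent} firm 2 reacts to both at $\tau_F^2(\vartheta)$. When we subtract the two instances of \eqref{F} and condition on $\F_\vartheta$, the second terms cancel. By \eqref{harm},
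\[
E\bigl[F^2_\alpha-F^2_{\alpha\wedge\tau}\bigm|\F_\vartheta\bigr]
=E\biggl[\int_{\alpha\wedge\tau}^{\alpha}(\pi^{02}_s-\pi^{F2}_s)\,ds\biggm|\F_\vartheta\biggr]\geq0.
\]
With \eqref{bound2}, this shows that $\sigma$ is a best reply of firm 2 to every $\alpha\in[\vartheta,\sigma]$.

This covers any solution of \eqref{problem}. It also covers $\alpha=\sigma$, and if the firms have the same revenues, their labels can be interchanged, so that $\sigma$ is a best reply to itself for both. As $\vartheta$ was arbitrary, we have proved Steg's theorem.

\begin{theorem}\label{thm:SPE}
Assume \eqref{harm} and \eqref{order}, and let ties pay \eqref{tie}. Every time-consistent family $\{\tau_*^1(\vartheta),\vartheta\in\T\}$ of solutions to \eqref{problem} is a strategy for firm 1 that forms a subgame perfect equilibrium with the strategy $\{\tau_*^2(\vartheta),\vartheta\in\T\}$ for firm 2.

If the two firms have the same revenue streams, then it is a subgame perfect equilibrium for both to use $\{\tau_*^2(\vartheta),\vartheta\in\T\}$, without any hypothesis on \eqref{problem}.
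\end{theorem}

The same tools also give Steg's sufficient condition for the hypothesis of the first part, his Proposition 3.5.

\begin{proposition}\label{prop:SPE}
Assume \eqref{harm} and \eqref{order}, and suppose that a.s.\ $D^2_t\leq\liminf_{s\uparrow t}D^2_s$ for all $t\in(0,\infty)$. Then \eqref{problem} has the same solutions as
\begin{equation}\label{monopoly}
\esssup_{\vartheta\leq\tau\leq\tau_*^2(\vartheta)}
E\biggl[\int_0^\tau\pi^{01}_s\,ds+\int_\tau^\infty\pi^{L1}_s\,ds\biggm|\F_\vartheta\biggr].
\end{equation}
There is an earliest solution for each $\vartheta\in\T$, and these solutions are time consistent.
\end{proposition}

\section{Conclusion}\label{sec:conc}

The proof rests on two properties of expected accumulated revenue. It is continuous in the stopping time, and exchanging two stopping times on an event only moves revenue from one to the other. These properties determine the follower's reactions well enough that no theory of the value process is required. The verification also shows where \eqref{harm} enters: $\pi^{L1}\geq\pi^{B1}$ helps to order the first-mover advantages, and $\pi^{02}\geq\pi^{F2}$ makes firm 2 willing to wait.

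\appendix

\section{Technical results}\label{app:tech}

Besides basic properties of stopping times and conditional expectations, we use three standard facts.
\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{ess} The essential supremum (infimum) of a nonempty family of random variables is the supremum (infimum) of a countable subfamily \citep[Proposition VI-1-1]{Ne75}.
\item\label{back} If $Z$ is integrable and $\tau_n\downarrow\tau$ in $\T$, then $E[Z\mid\F_{\tau_n}]\to E[Z\mid\F_\tau]$ in $L^1$. This is backward martingale convergence, as $\bigcap_n\F_{\tau_n}=\F_\tau$.
\item\label{doob} For a right-continuous, complete filtration, a submartingale with right-continuous mean has an adapted right-continuous modification \citep[Theorem 1.3.13]{KS91}.
\end{enumerate}

\begin{lemma}\label{lem:exist}
Let $g$ be a stream and $\vartheta\leq\eta$ in $\T$. Among the stopping times in $[\vartheta,\eta]$, the function $J(\tau):=E\int_0^\tau g_s\,ds$ has a latest and an earliest maximizer. Its maximizers are exactly the stopping times that attain $\esssup_{\vartheta\leq\tau\leq\eta}E[\int_0^\tau g_s\,ds\mid\F_\vartheta]$.
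\end{lemma}

\begin{proof}
The feasible stopping times are closed under countable suprema and infima. For feasible $\tau$, let $d(\tau):=\sup J-J(\tau)\geq0$, with the supremum taken over the feasible set. By dominated convergence, $d$ is continuous under a.s.\ convergence in $[0,\infty]$. Moreover,
\[
d(\alpha\vee\beta)+d(\alpha\wedge\beta)=d(\alpha)+d(\beta),
\]
because in each state the two pairs consist of the same dates. Induction and continuity give
\begin{equation}\label{subadd}
d\Bigl(\sup_n\tau_n\Bigr)\leq\sum_nd(\tau_n),\qquad
d\Bigl(\inf_n\tau_n\Bigr)\leq\sum_nd(\tau_n).
\end{equation}
Choose $\tau_n$ with $d(\tau_n)\leq2^{-n}$. Then $d(\sup_{m\geq n}\tau_m)\leq2^{1-n}$, so $d(\limsup_n\tau_n)=0$ and a maximizer exists. By \ref{ess} and \eqref{subadd}, the essential supremum and infimum of all maximizers are maximizers as well.

Suppose that a feasible $\tau$ has a strictly larger conditional objective than a maximizer $\tau^*$ on a non-null event $A\in\F_\vartheta$. Using $\tau$ on $A$ and $\tau^*$ elsewhere is then feasible and increases $J$, a contradiction. Conversely, a conditional maximizer maximizes $J$, by taking expectations.
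\end{proof}

\begin{lemma}\label{lem:reg}
There are adapted right-continuous processes $F^i$, $L^i$, $M^i$ on $[0,\infty]$ whose values at every $\tau\in\T$ are \eqref{F}, \eqref{L} and \eqref{M}, respectively.
\end{lemma}

\begin{proof}
Let $\tau_n\downarrow\tau$ in $\T$. By \eqref{consistent}, $\tau_F^i(\tau_n)$ decreases to a stopping time $\beta\geq\tau_F^i(\tau)$. Since $\tau_F^i(\tau)\vee\tau_n$ is a feasible reaction at $\tau_n$,
\[
J^i(\beta)=\lim_nJ^i\bigl(\tau_F^i(\tau_n)\bigr)
\geq\lim_nJ^i\bigl(\tau_F^i(\tau)\vee\tau_n\bigr)=J^i\bigl(\tau_F^i(\tau)\bigr).
\]
As $\tau_F^i(\tau)$ is the latest maximizer, $\beta=\tau_F^i(\tau)$.

The first terms of \eqref{F}--\eqref{M} are adapted and continuous. After splitting streams into positive and negative parts, it remains to represent
\[
X(\tau):=E[Z(\tau)\mid\F_\tau],\qquad Z(\tau):=\int_0^{R(\tau)}f_s\,ds,
\]
where $f\geq0$ is a stream and $R$ is $\tau_F^1$, $\tau_F^2$ or identically $\infty$. If $\tau_n\downarrow\tau$, then $Z(\tau_n)\to Z(\tau)$ in $L^1$ by the first paragraph, and hence $X(\tau_n)\to X(\tau)$ in $L^1$ by \ref{back}. Since $Z$ is nondecreasing, $(X(t))_{t\geq0}$ is thus a submartingale with right-continuous mean. Let $(X_t)$ be its modification from \ref{doob}, and set $X_\infty:=X(\infty)$.

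On $\{\tau=t\}$ we have $R(\tau)=R(t)$ by \eqref{consistent}, and conditioning on $\F_\tau$ agrees with conditioning on $\F_t$. Hence $X_\tau=X(\tau)$ whenever $\tau$ takes countably many values. For general $\tau$, apply this to $\tau_n:=2^{-n}\lceil2^n\tau\rceil\downarrow\tau$, and use that $X_{\tau_n}\to X_\tau$ a.s.\ while $X(\tau_n)\to X(\tau)$ in $L^1$.
\end{proof}

\section{Proofs}\label{app:proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:exchange}]
Put $\alpha:=\tau_F^i(\vartheta')$, $\beta:=\tau_F^k(\vartheta)$ and $A:=\{\vartheta'\leq\beta<\alpha\}\in\F_\alpha\cap\F_\beta$. Exchange the two times on $A$: let $(\tilde\alpha,\tilde\beta)$ equal $(\beta,\alpha)$ on $A$ and $(\alpha,\beta)$ elsewhere. These are stopping times with $\tilde\alpha\geq\vartheta'$ and $\tilde\beta\geq\vartheta$. By $g^k\geq g^i$ and the optimality of $\alpha$,
\[
J^k(\tilde\beta)-J^k(\beta)=E\biggl[\indi{A}\int_\beta^\alpha g^k_s\,ds\biggr]
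\geq E\biggl[\indi{A}\int_\beta^\alpha g^i_s\,ds\biggr]=J^i(\alpha)-J^i(\tilde\alpha)\geq0.
\]
So $\tilde\beta$ is optimal for firm $k$ at $\vartheta$. It exceeds the latest optimal time $\beta$ on $A$, whence $P(A)=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:adv}]
Fix $t$ and put $\rho^i:=\tau_F^i(t)$. Subtracting \eqref{F} from \eqref{L} gives $D^i_t=E[\int_t^{\rho^j}h^i_s\,ds-\int_t^{\rho^i}g^i_s\,ds\mid\F_t]$. Therefore
\[
D^2_t\leq E\biggl[\int_t^{\rho^1}(h^2_s-g^2_s)\,ds\biggm|\F_t\biggr]
\leq E\biggl[\int_t^{\rho^1}(h^1_s-g^1_s)\,ds\biggm|\F_t\biggr]\leq D^1_t.
\]
The first inequality holds because $\rho^2$ is at least as good a reaction for firm 2 as $\rho^1$. The second is \eqref{order}, and the third uses $h^1\geq0$ and \eqref{compare}. Right-continuity extends the result from rational $t$ to all finite $t$, and $D^1_\infty=D^2_\infty=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tie}]
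Put $p:=\tau_\cP(\vartheta)$, so that $\tau_\cP(t)=p$ for $t\in[\vartheta,p]$. On $[\vartheta,p)$ we have $\tilde M^i=M^i\leq F^i$ and, by Lemma~\ref{lem:adv}, $D^2\leq0$. This gives (i).

On $\{\sigma<p\}$ we have $\sigma=\tau_F^2(\vartheta)$, where both firms react at once by \eqref{atonce}. Thus $L^i_\sigma=F^i_\sigma=M^i_\sigma=\tilde M^i_\sigma$, and (ii) holds there.

On $\{\sigma=p\}$ we have $D^1_\sigma\geq D^2_\sigma\geq0$, by Lemma~\ref{lem:adv} and right-continuity (or by $D^i_\infty=0$). By \eqref{tie}, firm 1 gets $L^1_\sigma\geq F^1_\sigma$ if $D^2_\sigma=0$ and $F^1_\sigma$ otherwise, which is $Y_\sigma$ in either case. Firm 2 gets $F^2_\sigma$ if $D^1_\sigma>0$. If $D^1_\sigma=0$, then $D^2_\sigma=0$ too, and it gets $L^2_\sigma=F^2_\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:SPE}]
On $\{\vartheta=\tau_\cP(\vartheta)\}$ the only feasible date is $\vartheta$. Elsewhere, semicontinuity and $D^2_\infty=0$ extend $D^2\leq0$ to the closed interval $[\vartheta,\tau_\cP(\vartheta)]$, so $Y=L^1$ at all feasible dates. We may therefore replace $Y$ by $L^1$ in \eqref{problem} without changing its solutions. By \eqref{L} and \eqref{consistent}, the objectives of \eqref{problem} and \eqref{monopoly} then both equal $E[\int_0^\tau(\pi^{01}_s-\pi^{L1}_s)\,ds\mid\F_\vartheta]$ up to terms that do not involve $\tau$. Lemma~\ref{lem:exist}, with $g=\pi^{01}-\pi^{L1}$, provides an earliest solution.

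Let $\alpha$ and $\alpha'$ be the earliest solutions for $\vartheta\leq\vartheta'$, and let $A:=\{\vartheta'\leq\alpha\}\in\F_\alpha\cap\F_{\alpha'}$. On $A$ the deadlines $\tau_*^2(\vartheta)$ and $\tau_*^2(\vartheta')$ agree. Exchanging $\alpha$ and $\alpha'$ on $A$ thus gives a feasible time for each problem, and it preserves the sum $J(\alpha)+J(\alpha')$. Neither value can increase, so both new times are optimal. Since $\alpha$ and $\alpha'$ are earliest, $\alpha\leq\alpha'$ and $\alpha'\leq\alpha$ on $A$.
\end{proof}

\end{document}
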